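# The Distribution of Out-of-Sample Portfolio Performance: Sharp Gaussian Approximation and a Limit on All Portfolio Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

For iid Gaussian returns on $N$ assets over $T>N$ periods, we prove that the out-of-sample utility of any fixed combination of the sample mean-variance and minimum-variance portfolios is within Kolmogorov distance $C/\sqrt{\min\{N,T-N\}}$ of an explicit Gaussian law. The constant is absolute and the rate is sharp. We then allow every portfolio rule. Suppose that $N/T$ is bounded away from zero and one, and that risk aversion, the minimum volatility, and the slope of the efficient frontier are bounded away from zero and infinity. Over all markets with a given frontier, the smallest probability of missing a utility target that any rule can guarantee is given, up to $O(T^{-1/2})$, by the Gaussian law at the optimal shrinkage intensity. Feasible shrinkage portfolios attain this limit. It determines the minimax Value-at-Risk of out-of-sample utility up to $O(1/T)$.

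*Keywords:* parameter uncertainty, mean-variance portfolio, Berry–Esseen bound, minimax shortfall probability.

*JEL Classification:* C13, C44, G11

## 1 Introduction

How reliable can the performance of an estimated portfolio be made? Weights computed from past returns are random, and so is the out-of-sample utility (OOSU) they deliver. Lassance, Martín-Utrera, and Simaan (2022), hereafter LMS, study this randomness for fixed combinations of the sample mean-variance (SMV) and sample global-minimum-variance (SGMV) portfolios. Their Proposition 1 states that, under iid Gaussian returns, OOSU is asymptotically normal when $N,T\to\infty$ and $N/T$ has a limit below one.

That result gives no error bound and excludes $N/T\to1$. It does not cover the estimated combinations that investors hold. It also leaves open whether the risk it describes could be avoided by a different rule. We make three contributions, all for iid Gaussian returns.

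First, we replace the limit theorem with a finite-sample bound. The error of the Gaussian approximation is at most $C/\sqrt{\min\{N,T-N\}}$ for all $2\le N<T$, all means and covariance matrices, all risk aversions, and all fixed shrinkage intensities. A matching lower bound shows that uniform normality holds if and only if $N$ and $T-N$ both diverge.

Second, we treat the two estimated intensities used by LMS. Here and below we assume that $N/T$ stays away from zero and one, and that risk aversion, the minimum volatility, and the frontier's slope stay away from zero and infinity. Both feasible portfolios then follow the same Gaussian law as the optimal fixed combination, with error $O(T^{-1/2})$.

Our third and main contribution is that this law is a limit on all rules. For each efficient frontier, we construct a distribution over the markets with that frontier under which no rule improves on the Gaussian law, at any utility target, by more than $O(T^{-1/2})$ in probability. The rule may be nonlinear or randomized, and may know the frontier. Thus the $T^{-1/2}$ fluctuation of OOSU, including its constant, is a property of the investment problem.

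The third result concerns the worst case over unrestricted covariance matrices. It leaves room for gains from knowledge of a factor structure or of a bounded condition number.

## 2 Literature review

Kan and Zhou (2007) derive the mean OOSU of sample portfolios. Kan, Wang, and Zhou (2022) obtain the optimal combination of the SMV and SGMV portfolios and an exact stochastic representation of its performance, on which LMS build. Our first proof rederives a representation of this type. The new step there is a linearization whose error is uniform over all parameters.

Related exact and limiting distributions appear in Kan and Smith (2008), Bodnar et al. (2022), and Kan, Wang, and Zheng (2024). Bodnar, Okhrin, and Parolya (2023) and Kan and Lassance (2025) optimize portfolio combinations under non-Gaussian returns. All these papers study specified families of portfolios.

The closest optimality results concern expected loss in regression. Dicker (2013) studies optimal prediction among linearly equivariant estimators when the predictor covariance is arbitrary. Dicker (2016) proves that ridge regression is asymptotically minimax over spheres when that covariance is known. Mourtada (2022) proves that least squares is minimax when the coefficients are unrestricted. Our bound applies to all rules, with unknown covariance and a fixed signal size, and controls the whole distribution at the scale of its fluctuations. We know of no published result of this kind for OOSU.

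Our lower bound uses classical ideas. Averaging over a triangular group is the Hunt–Stein argument (Kiefer, 1957; James and Stein, 1961). Giri, Kiefer, and Stein (1963) and Giri and Kiefer (1964) combine it with a prior on the standardized mean to study Hotelling's test. As the signal vanishes, our prior variances approach the profile $(T-j)^{-2}$ found in the latter paper.

## 3 Mean-variance portfolios

A *market* is a pair $(\mu,\Sigma)$ consisting of the mean and the positive-definite covariance matrix of $N$ excess returns. Let $e$ be the vector of ones. A portfolio $w$ satisfies $w^\top e=1$ and has utility
$$U(w)=w^\top\mu-\frac\gamma2w^\top\Sigma w,\qquad\gamma>0.$$
The maximizer is $w^\star=w_g+w_z/\gamma$, where $w_g=\Sigma^{-1}e/(e^\top\Sigma^{-1}e)$ and $w_z=\Sigma^{-1}(\mu-\mu_ge)$. The efficient frontier is determined by
$$\mu_g=w_g^\top\mu,\qquad\sigma_g^2=w_g^\top\Sigma w_g,\qquad\psi^2=\mu^\top\Sigma^{-1}\mu-\mu_g^2/\sigma_g^2 .$$
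We write $\mathcal M$ for the set of all markets with given values of $(\mu_g,\sigma_g,\psi)$.

## 4 The distribution of out-of-sample utility

Section 4.1 states the assumptions and Section 4.2 defines the portfolios. Sections 4.3 and 4.4 treat fixed and estimated intensities. Proofs are in the Appendix.

### 4.1 Assumptions

Throughout, let
$$p=N-1,\qquad\nu=T-p,\qquad\rho=p/T .$$

**Assumption 1.** *The returns $r_1,\dots,r_T$ are iid $\mathcal N(\mu,\Sigma)$, and $2\le N<T$.*

**Assumption 2.** *For a constant $c_0\in(0,1/2)$, we have $\rho\in[c_0,1-c_0]$ and $\gamma,\sigma_g,\psi\in[c_0,1/c_0]$. The sample size exceeds a threshold $T_0$ that depends only on $c_0$.*

Proposition 1 needs only Assumption 1, and its constants are absolute. In the later results, constants depend on $c_0$ unless we say otherwise.

### 4.2 Sample portfolios

Let $\hat\mu$ and $\hat\Sigma$ be the sample moments, with divisor $T$. Substituting them in Section 3 gives $\hat w_g$, $\hat w_z$, and $\hat\psi^2$. The shrinkage portfolio with intensity $\kappa$ is
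$$\hat w^\star(\kappa)=\hat w_g+\frac\kappa\gamma\hat w_z .$$
It equals the SGMV portfolio at $\kappa=0$ and the SMV portfolio at $\kappa=1$. The OOSU of an estimated portfolio $\hat w$ is the random variable $U(\hat w)$.

### 4.3 Finite-sample Gaussian approximation

Define
$$k=\frac{\kappa}{1-\rho},\qquad x_0=(\psi,\sqrt\rho),\qquad h=\frac{k\,x_0}{1-\rho}-(\psi,0),\qquad b_0^2=k^2(\psi^2+\rho)+\gamma^2\sigma_g^2,$$
and
$$u(\kappa,\rho)=\mu_g-\frac{\gamma\sigma_g^2}{2(1-\rho)}+\frac1\gamma\left(k\psi^2-\frac{k^2(\psi^2+\rho)}{2(1-\rho)}\right),\tag{1}$$
$$v(\kappa,\rho)=\frac1{\gamma^2}\left[k^2\Big(h_1^2+\frac{h_2^2}2\Big)+\frac{b_0^2|h|^2+k^2\langle h,x_0\rangle^2}{1-\rho}+\frac{\rho\,b_0^4}{2(1-\rho)^3}\right].\tag{2}$$
Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Let Assumption 1 hold. There are absolute constants $C,c>0$ with the following properties.*

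1. *For every market, every $\gamma>0$, and every $\kappa\ge0$,*
$$\sup_x\left|\mathbb P\left(\frac{U(\hat w^\star(\kappa))-u(\kappa,\rho)}{\sqrt{v(\kappa,\rho)/T}}\le x\right)-\Phi(x)\right|\le\frac C{\sqrt{\min\{N,T-N\}}}.$$
2. *If $\kappa=\psi=0$, the Kolmogorov distance between the law of $U(\hat w^\star(\kappa))$ and any Gaussian law is at least $c/\sqrt{\min\{N,T-N\}}$.*

Part 1 contains the limit theorem of LMS, centered at the actual ratio. Centering at the limiting ratio is valid when the two differ by $o(T^{-1/2})$. Part 1 also covers $N/T\to1$, cases in which $v\to0$ and the LMS limit is degenerate, and parameters that vary arbitrarily with $T$.

Expanding (2) in $\kappa$ gives the variance polynomial of LMS, with one correction. The coefficient of $\kappa^2$ is
$$\frac{\psi^2(2\psi^2+1)}{\gamma^2(1-\rho)^3}+\frac{\sigma_g^2(1+\rho)(\psi^2+\rho)}{(1-\rho)^5}.$$
Their 2022 manuscript prints $4\psi^2+1$ in place of $2\psi^2+1$. The limit of their finite-sample Equation (24) agrees with our expression.

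The maximizer of (1) is
$$\kappa^\circ=(1-\rho)^2\frac{\psi^2}{\psi^2+\rho}.$$
We write $\hat w^\circ=\hat w^\star(\kappa^\circ)$, $u^\circ=u(\kappa^\circ,\rho)$, $v^\circ=v(\kappa^\circ,\rho)$, and
$$\Phi^\circ(x)=\Phi\left(\frac{x-u^\circ}{\sqrt{v^\circ/T}}\right).$$
Under Assumption 2, $v^\circ$ is bounded away from zero and infinity.

### 4.4 Estimated shrinkage intensities

LMS choose $\kappa\in[0,1]$ to maximize
$$\mathbb E[U(\hat w^\star(\kappa))]-\lambda\sqrt{\mathbb V[U(\hat w^\star(\kappa))]}.\tag{3}$$
They evaluate the exact moments at estimates of $\psi^2$ and $\sigma_g^2$. For $\psi^2$, they use the estimator of Kan and Zhou (2007),
$$\hat\psi^2_{kz}=\frac{(\nu-2)\hat\psi^2-p}T+\frac{2y^{p/2}(1-y)^{\nu/2-1}}{T\int_0^yt^{p/2-1}(1-t)^{\nu/2-1}dt},\qquad y=\frac{\hat\psi^2}{1+\hat\psi^2}.\tag{4}$$
For $\sigma_g^2$, they use the sample variance $\hat\sigma^2_{fm}$ of the portfolio of Frahm and Memmel (2010). If $\hat\sigma^2$ and $\hat\sigma_{ew}^2$ are the sample variances of the SGMV and equally weighted portfolios, then
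$$\hat\sigma^2_{fm}=\hat\sigma^2+\hat\pi^2(\hat\sigma^2_{ew}-\hat\sigma^2),\qquad\hat\pi=\min\Big\{1,\frac{N-3}{T-N+2}\,\frac{\hat\sigma^2}{\hat\sigma_{ew}^2-\hat\sigma^2}\Big\}.\tag{5}$$
Let $\hat\kappa_\lambda$ be the resulting intensity. The case $\lambda=0$ is the rule of Kan, Wang, and Zhou (2022), and $\lambda>0$ is the robust rule of LMS.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\lambda\in[0,1/c_0]$. In every market in $\mathcal M$,*
$$\sup_x\big|\mathbb P\big(U(\hat w^\star(\hat\kappa_\lambda))\le x\big)-\Phi^\circ(x)\big|\le\frac C{\sqrt T},\qquad\mathbb E\big|U(\hat w^\star(\hat\kappa_\lambda))-U(\hat w^\circ)\big|\le\frac CT .$$

The error in the estimated intensity is of order $T^{-1/2}$, like the fluctuation of OOSU. It does not enter the variance $v^\circ$, because utility is nearly flat in $\kappa$ at $\kappa^\circ$.

## 5 Out-of-sample utility risk of arbitrary rules

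### 5.1 A limit on all portfolio rules

A *rule* is any measurable map from the sample, and possibly an independent randomization, to a portfolio. It may depend on $\gamma$ and on the true $(\mu_g,\sigma_g,\psi)$. Its tracking error relative to $\hat w^\circ$ is
$$\ell=\big((\hat w-\hat w^\circ)^\top\Sigma(\hat w-\hat w^\circ)\big)^{1/2}.$$
For a distribution $\Pi$ on $\mathcal M$, let $\mathbb P_\Pi$ be the law under which the market is drawn from $\Pi$ and the sample is drawn from that market.

**Proposition 3.** *Let Assumptions 1 and 2 hold. There is a distribution $\Pi$ on $\mathcal M$ such that every rule $\hat w$ has the following properties, with $C$ independent of the rule.*

1. *There is a random variable $J$ with $\mathbb E_\Pi[J^2]\le C/T$ such that*
$$U(\hat w)=U(\hat w^\circ)-\frac\gamma2\ell^2-\ell J .\tag{6}$$
*In particular, $\mathbb E_\Pi\big[(U(\hat w)-U(\hat w^\circ))_+\big]\le C/T$.*
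2. *For every $x\in\mathbb R$,*
$$\mathbb P_\Pi\big(U(\hat w)\le x\big)\ge\Phi^\circ(x)-C/\sqrt T .$$

*Consequently,*
$$\sup_x\Big|\inf_{\hat w}\sup_{(\mu,\Sigma)\in\mathcal M}\mathbb P_{\mu,\Sigma}\big(U(\hat w)\le x\big)-\Phi^\circ(x)\Big|\le\frac C{\sqrt T},\tag{7}$$
*and each $\hat w^\star(\hat\kappa_\lambda)$ in Proposition 2 attains this accuracy for all $x$ simultaneously.*

A bound on mean utility alone would leave open that a rule could hedge the fluctuations of OOSU, or gamble to reach a high target. Equation (6) rules out both under $\Pi$. Moving a distance $\ell$ from $\hat w^\circ$ costs $\gamma\ell^2/2$ and changes utility otherwise by only $\ell J$. The gain is therefore at most $J^2/(2\gamma)$, which is of order $1/T$, whereas OOSU fluctuates at order $T^{-1/2}$.

### 5.2 The minimax Value-at-Risk

Let $\mathrm{VaR}_\alpha(\hat w)=\inf\{x:\mathbb P_{\mu,\Sigma}(U(\hat w)\le x)\ge\alpha\}$, so that larger values are better.

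**Corollary 1.** *Let Assumptions 1 and 2 hold and fix $\alpha\in(0,1)$. With constants and $T_0$ depending on $c_0$ and $\alpha$,*
$$\sup_{\hat w}\inf_{\mathcal M}\mathrm{VaR}_\alpha(\hat w)=u^\circ+\Phi^{-1}(\alpha)\sqrt{\frac{v^\circ}T}+O\Big(\frac1T\Big),\qquad\sup_{\hat w}\inf_{\mathcal M}\mathbb E[U(\hat w)]=u^\circ+O\Big(\frac1T\Big).$$
*Each $\hat w^\star(\hat\kappa_\lambda)$ in Proposition 2 attains both values up to $O(1/T)$. Any rule with $\inf_{\mathcal M}\mathbb E[U(\hat w)]\ge u^\circ-O(1/T)$ satisfies $\mathbb E_\Pi[\ell^2]=O(1/T)$.*

LMS motivate (3) as an approximation to the Value-at-Risk of OOSU. Corollary 1 shows that their robust portfolio is optimal for the worst-case Value-at-Risk among all rules, up to $O(1/T)$. So is the portfolio with $\lambda=0$, which means that the finite-sample differences between the two are a higher-order effect in this regime. We do not claim optimality over all rules for (3) itself, which is not monotone in utility.

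## 6 Conclusion

Under iid Gaussian returns, the OOSU of a shrinkage portfolio is close to Gaussian, uniformly in the parameters, exactly when $N$ and $T-N$ are both large. Under Assumption 2, the Gaussian law at the optimal intensity is also the best that any rule can guarantee over the markets with a given frontier, and feasible rules attain it. We have not computed the constants, nor established the limit on all rules when $N/T$ approaches zero or one.

## Appendix: Proofs of all results

We write $s=\gamma\sigma_g$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm. The constants $C$ and $c$ may change from line to line. The Wishart facts we use are in Muirhead (1982, Chapter 3).

### A canonical form

Let $x_t=(r_{i,t}-r_{N,t})_{i\le p}$ and $y_t=r_{N,t}$. Let $\mathcal G$ be the group of matrices
$$\Gamma=\begin{pmatrix}L&0\\\beta^\top&1\end{pmatrix},$$
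where $\beta\in\mathbb R^p$ and $L$ is lower triangular with positive diagonal. Taking the Cholesky factor of the covariance of $x_t$ and regressing $y_t$ on $x_t$, we can write
$$\binom{x_t}{y_t}=\Gamma\binom{\tilde x_t}{\tilde y_t},\qquad\tilde x_t\sim\mathcal N(\delta,I_p)\text{ independent of }\tilde y_t .$$
Portfolio returns are exactly the variables $\tilde y_t+Y^\top\tilde x_t/\gamma$ with $Y\in\mathbb R^p$. We call $Y$ the *exposure* of the portfolio.

It follows that $\tilde y_t$ is the return of $w_g$, so $\tilde y_t\sim\mathcal N(\mu_g,\sigma_g^2)$. Since $\mu^\top\Sigma^{-1}\mu=|\delta|^2+\mu_g^2/\sigma_g^2$, we have $|\delta|=\psi$. Conversely, every pair $(\Gamma,\delta)$ with $|\delta|=\psi$ defines a market in $\mathcal M$. Moreover,
$$U(w)=U(w^\star)-\frac{D}{2\gamma},\qquad D=|Y-\delta|^2,\tag{A1}$$
and the tracking error between two portfolios is the distance between their exposures divided by $\gamma$.

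Let $\bar x$ be the sample mean of the $\tilde x_t$. Factor the $p\times T$ matrix with columns $\tilde x_t-\bar x$ as $AO$, where $A$ is lower triangular with positive diagonal and $O$ has orthonormal rows. With $\tilde y=(\tilde y_1,\dots,\tilde y_T)^\top$, set
$$W=AA^\top,\quad X=\sqrt T\bar x,\quad q=A^{-1}X,\quad G=-O\tilde y/\sigma_g,\quad\Xi=\big(O,(I-O^\top O)\tilde y\big).$$

**Lemma 1.** *The variables $A,X,G,\Xi$ are independent, with $W\sim\mathrm{Wishart}_p(I,T-1)$, $X\sim\mathcal N(\sqrt T\delta,I)$, and $G\sim\mathcal N(0,I)$. The law of $\Xi$ does not depend on $(\Gamma,\delta)$. The exposure of any nonrandomized rule has the form*
$$Y=A^{-\top}(\varphi+sG),\qquad\varphi=\varphi(\Gamma H,q,q^\top G,\Xi),\qquad H=\begin{pmatrix}A&0\\-\sigma_gG^\top&1\end{pmatrix}.\tag{A2}$$
*For $\hat w^\star(\kappa)$ we have $\varphi=\kappa\sqrt T\,q$. Also, $\hat\psi^2=|q|^2$.*

*Proof.* For a Gaussian sample, $\bar x$, $A$, and $O$ are independent. The rows of $O$ are orthogonal to the constant vector. Given the $\tilde x_t$, therefore, $G$ is standard normal and independent of $(I-O^\top O)\tilde y$, whose law depends only on $O$. This proves the distributional claims.

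Let $K=LA$ be the Cholesky factor of the centered cross-product matrix of the $x_t$. Let $\hat\beta$ be the least-squares slope of $y_t$ on $x_t$, with an intercept. The slope of $\tilde y_t$ on $\tilde x_t$ is $-\sigma_gA^{-\top}G$, so
$$\hat\Gamma:=\begin{pmatrix}K&0\\\hat\beta^\top K&1\end{pmatrix}=\Gamma H .$$
Applying $\hat\Gamma^{-1}$ to observation $t$ gives
$$\Big(O_t+q/\sqrt T,\ \ [(I-O^\top O)\tilde y]_t+\sigma_gq^\top G/\sqrt T\Big),$$
where $O_t$ is column $t$ of $O$. Hence the sample is a function of $(\hat\Gamma,q,q^\top G,\Xi)$.

A portfolio has return $w_{1:p}^\top x+y$. Put $\varphi=\gamma K^\top(w_{1:p}+\hat\beta)$. The return equals $(\varphi^\top/\gamma,1)H^{-1}(\tilde x^\top,\tilde y)^\top$, which gives (A2). For $\hat w^\star(\kappa)$, we have $w_{1:p}=-\hat\beta+(\kappa/\gamma)T(KK^\top)^{-1}L\bar x$, so $\varphi=\kappa\sqrt Tq$. Finally, $\hat\psi^2=T|K^{-1}L\bar x|^2=|q|^2$. ∎

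We write $Y(\kappa)=A^{-\top}(\kappa\sqrt Tq+sG)$, $Y^\circ=Y(\kappa^\circ)$, and $D^\circ=|Y^\circ-\delta|^2$.

### Proof of Proposition 1

Let $m=\min\{p,\nu\}$ and $\varepsilon=m^{-1/2}$. The number $m$ is within a factor of two of $\min\{N,T-N\}$. For Part 1, we may assume that $m$ exceeds a large absolute constant.

**Step 1: Representation.** Given $(W,\bar x)$, the vector $Y(\kappa)$ is $\mathcal N(\kappa TW^{-1}\bar x,s^2W^{-1})$. Take $n=\bar x/|\bar x|$ as the first axis and partition $W$ accordingly. Put $f=W_{22}^{-1}W_{21}$ and $Q_3=W_{11}-W_{12}f$. Then $Q_3\sim\chi^2_\nu$ is independent of $(W_{22},f)$, the law of $f$ given $W_{22}$ is $\mathcal N(0,W_{22}^{-1})$, and
$$W^{-1}=\frac1{Q_3}\binom1{-f}\binom1{-f}^{\!\top}+\begin{pmatrix}0&0\\0&W_{22}^{-1}\end{pmatrix}.$$
Thus the first coordinate of $Y(\kappa)$ is
$$a=\frac{\kappa T|\bar x|}{Q_3}+\frac{s\,\xi_6}{\sqrt{Q_3}},\qquad\xi_6\sim\mathcal N(0,1).$$
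Given $(a,\bar x,W_{22})$, the other coordinates are $\mathcal N(0,b^2W_{22}^{-1})$ with $b=\sqrt{a^2+s^2}$. Averaging over $W_{22}$ turns them into $b/\sqrt{Q_4}$ times a standard normal vector, with an independent $Q_4\sim\chi^2_{\nu+1}$.

In a plane containing $\delta$ and $\bar x$, write
$$\delta=(\psi,0),\qquad\bar x=\big(\psi+\xi_5/\sqrt T,\ \sqrt{Q_1/T}\big).$$
The distance from $\delta$ to the line spanned by $n$ is $\psi n_2$. With $F_0=p/\nu$ and $F=(Q_2+\xi_7^2)/Q_4$, and using $1+F_0=1/(1-\rho)$, we obtain in law
$$D=\psi^2-2\langle an,\delta\rangle+\frac{a^2}{1-\rho}+s^2F_0+b^2(F-F_0)-\frac{2b\,\psi n_2\,\xi_7}{\sqrt{Q_4}} .\tag{A3}$$
Here $Q_1\sim\chi^2_{p-1}$, $Q_2\sim\chi^2_{p-2}$, $Q_3$, $Q_4$, and the standard normals $\xi_5,\xi_6,\xi_7$ are independent.

**Step 2: Uniform linearization.** Set $\xi_i=(Q_i-p)/\sqrt{2p}$ for $i=1,2$, and $\xi_i=(Q_i-\nu)/\sqrt{2\nu}$ for $i=3,4$. Define
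$$\Lambda=1+|\xi|,\quad R_0=|x_0|,\quad n_0=x_0/R_0,\quad a_0=kR_0,\quad\omega^2=k^2/T+b_0^2/\nu .$$
Since $R_0^2\ge p/T$, we have $\omega\le\sqrt2\,\varepsilon b_0$.

We work on the event $\Lambda\le c/\varepsilon$, with $c$ a small absolute constant. All $O(\cdot)$ constants in this step are absolute. With $\iota=(\xi_5,\xi_1/\sqrt2)/\sqrt T$, Taylor's theorem gives
$$\bar x-x_0=\iota+O(\varepsilon\Lambda^2/\sqrt T)=O(\varepsilon\Lambda\sqrt\rho).$$
Hence $n=n_0+O(\varepsilon\Lambda)$ and $n_2=(\sqrt\rho/R_0)(1+O(\varepsilon\Lambda))$.

Since $an=k(\nu/Q_3)\bar x+s\xi_6n/\sqrt{Q_3}$, the vector $z=an-kx_0$ satisfies
$$z=k\iota+\frac{s\xi_6-\sqrt2a_0\xi_3}{\sqrt\nu}\,n_0+O(\varepsilon\omega\Lambda^2)=O(\omega\Lambda).$$
In particular, $|b-b_0|\le|z|=O(\varepsilon\Lambda b_0)$. Also,
$$F/F_0-1=\sqrt{2/p}\,\xi_2-\sqrt{2/\nu}\,\xi_4+O(\varepsilon^2\Lambda^2).$$

The first four terms of (A3) equal exactly $\bar D+2\langle h,z\rangle+|z|^2/(1-\rho)$, where
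$$\bar D=\psi^2-2k\psi^2+\frac{k^2R_0^2}{1-\rho}+s^2F_0 .$$
Put $\tau=b_0\psi\sqrt\rho/(R_0\sqrt\nu)$. Collecting terms, $D=\bar D+\mathcal L+\mathcal R$, where
$$\mathcal L=2k\langle h,\iota\rangle+\frac{2\langle h,n_0\rangle}{\sqrt\nu}\big(s\xi_6-\sqrt2a_0\xi_3\big)+F_0b_0^2\Big(\sqrt{\tfrac2p}\,\xi_2-\sqrt{\tfrac2\nu}\,\xi_4\Big)-2\tau\xi_7,$$
$$|\mathcal R|\le C\Lambda^2\Big(\varepsilon\omega|h|+\frac{\omega^2}{1-\rho}+\varepsilon^2F_0b_0^2+\varepsilon\tau\Big).$$

Let $\sigma^2$ be the sum of the squared coefficients of $\xi_1,\dots,\xi_7$ in $\mathcal L$. Because $|h|^2=\langle h,n_0\rangle^2+\psi^2\rho/R_0^2$,
$$\sigma^2=\frac{4k^2}T\Big(h_1^2+\frac{h_2^2}2\Big)+\frac4\nu\big(b_0^2|h|^2+k^2\langle h,x_0\rangle^2\big)+2F_0^2b_0^4\Big(\frac1p+\frac1\nu\Big).$$
Thus $\sigma^2=4\gamma^2v(\kappa,\rho)/T$, and $U(w^\star)-\bar D/(2\gamma)=u(\kappa,\rho)$.

The number $\sigma$ is at least as large as each of
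$$\omega|h|,\qquad\varepsilon F_0b_0^2,\qquad\tau,\qquad\frac{kh_2}{\sqrt T}=\frac{k^2\sqrt p}{T(1-\rho)}.$$
The second and fourth bounds give
$$\frac{\omega^2}{1-\rho}=\frac{k^2}{T(1-\rho)}+F_0b_0^2\Big(\frac1p+\frac1\nu\Big)\le3\varepsilon\sigma .$$
We conclude that $|\mathcal R|\le C\varepsilon\sigma\Lambda^2$.

**Step 3: Gaussian replacement.** A standardized sum of $j$ iid variables with a density and a finite third moment is within $O(j^{-1/2})$ of $\mathcal N(0,1)$ in total variation (Sirazhdinov and Mamatov, 1962). We apply this to sums of $\chi^2_1$ variables. The bounded shifts in the degrees of freedom add $O(\varepsilon)$. We may therefore replace $\xi$ by a standard normal vector in $\mathbb R^7$ at a cost of $C\varepsilon$ in probability.

Then $\mathcal L/\sigma$ is standard normal and $\mathbb P(\Lambda>c/\varepsilon)\le C\varepsilon$. The part of the slab $\{|\mathcal L/\sigma-x|\le C\varepsilon\Lambda^2\}$ in which $j\le|\xi|<j+1$ has volume at most $C\varepsilon(j+2)^8$. Hence, for every $x$,
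$$\mathbb P\big(|\mathcal L/\sigma-x|\le C\varepsilon\Lambda^2\big)\le C\varepsilon\sum_{j\ge0}(j+2)^8\exp(-j^2/2)\le C\varepsilon .$$
Together with (A1), this proves Part 1.

**Step 4: Sharpness.** If $\kappa=\psi=0$, then $D/s^2$ is distributed as a ratio $\chi^2_p/\chi^2_\nu$ of independent variables, with density proportional to $x^{p/2-1}(1+x)^{-T/2}$.

Suppose first that $m$ is large. Write $x=F_0(1+\theta t)$ with $\theta^2=2/p+2/\nu$, and let $f$ be the density of $t$. By Part 1, the intervals $[-2,-1]$ and $[1,2]$ each have probability at least $0.1$. Since $f$ is unimodal, $f\ge0.1$ on $[-1,1]$. On that interval, $x/(1+x)=\rho(1+O(\varepsilon(1-\rho)))$. Using $p(1-\rho)\ge m/2$, we get
$$(\log f)'''(t)=\Big(\frac\theta{1+\theta t}\Big)^3\Big[p-2-T\Big(\frac x{1+x}\Big)^3\Big]\ge c\varepsilon^3m=c\varepsilon .$$

For any Gaussian density $g$, the function $\log(f/g)$ has the same third derivative. For small $c'$, the set $\{|\log(f/g)|\le c'\varepsilon\}\cap[-1,1]$ has measure less than one. Otherwise it would contain four points at mutual distance at least $1/4$, whose third divided difference is both at most $Cc'\varepsilon$ and at least $c\varepsilon/6$. By Rolle's theorem, the complement of this set in $[-1,1]$ has at most seven components. On some interval of length $1/7$, therefore, $f-g$ has constant sign and modulus at least $c\varepsilon$. The Kolmogorov distance is then at least $c\varepsilon$.

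Suppose now that $m$ is bounded. Then $\log D$ has a density bounded by a constant, because one of its independent summands is $\pm\log\chi^2_m$. Let $\mathcal N(a,b^2)$ be within Kolmogorov distance $\eta$ of $D$. Since $D>0$, we have $\Phi(-a/b)\le\eta$, so $a/b\to\infty$ as $\eta\to0$. But
$$0.68-2\eta\le\mathbb P(a-b<D\le a+b)\le C\log\frac{a+b}{a-b}.$$
Hence $\eta$ is bounded below. ∎

### Two lemmas on the least favorable prior

From now on, Assumption 2 holds. We write $\zeta=O_*(b)$ if, for each $r\ge1$, $\|\zeta\|_r\le C_rb$ for all $T\ge T_r$, where $C_r$ and $T_r$ depend only on $r$ and $c_0$. These bounds are preserved by sums, products, and conditional expectations. We need only finitely many values of $r$.

We use three standard facts.

* We have $\chi^2_j=j+O_*(\sqrt T)$ for $j\le T$, and $T/\chi^2_j=T/j+O_*(T^{-1/2})$ for $\nu\le j\le T$.
* For $t>0$, $\mathbb P(\|A\|\ge2\sqrt T+t)\le\exp(-t^2/2)$ (Davidson and Szarek, 2001) and $\mathbb P(\|A^{-1}\|\ge3t\sqrt T/\nu)\le t^{-\nu}$ (Chen and Dongarra, 2005, Lemma 4.1). Thus $\|A\|=O_*(\sqrt T)$ and $\|A^{-1}\|=O_*(T^{-1/2})$.
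* If $f$ is a polynomial in a Gaussian vector whose covariance is at most $I$, then $\|f-\mathbb Ef\|_r\le C_r\|\,|\nabla f|\,\|_r$ (Pisier, 1986).

Let $k=\kappa^\circ/(1-\rho)$ and $t_j=j/T$. Define the prior variances
$$\eta_j=\frac{k(1-k)}{(1-k-t_j)(1-k-t_{j-1})},\qquad1\le j\le p .\tag{A4}$$
Since $1-k-\rho=\rho(1-\rho)/(\psi^2+\rho)\ge c$, we have $\eta_{\max}=\max_j\eta_j\le C$. Telescoping gives
$$\sum_{i\le j}\eta_i=\frac{Tkt_j}{1-k-t_j},\qquad\text{and in particular}\qquad\sum_{i\le p}\eta_i=T\psi^2 .\tag{A5}$$

Under the auxiliary law $\mathbb Q$, let $d\sim\mathcal N(0,\mathrm{diag}(\eta_j))$, $Z\sim\mathcal N(0,I)$, $A$, and $G$ be independent, and let $X=d+Z$. As before, $q=A^{-1}X$. Define
$$V=\kappa^\circ TA^{-1}A^{-\top}q-A^{-1}d .$$

**Lemma 2.** *Under $\mathbb Q$, $\Delta^\top V=O_*(T^{-1/2})$ uniformly over unit vectors $\Delta$ that are measurable functions of $q$.*

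*Proof.* **Step 1: Conditional law.** By the Bartlett decomposition, the entries of $A$ are independent, with $A_{jj}^2\sim\chi^2_{T-j}$ and standard normals below the diagonal. Define
$$R_j=\big(A_{j,<j},\,Z_j,\,d_j/\sqrt{\eta_j}\big),\qquad\tau_j=1+\eta_j+|q_{<j}|^2,\qquad n_j=\frac{(-q_{<j},\,1,\,\sqrt{\eta_j})}{\sqrt{\tau_j}} .$$
Row $j$ of $Aq=d+Z$ reads $A_{jj}q_j=\sqrt{\tau_j}\,\zeta_j$, where $\zeta_j=\langle R_j,n_j\rangle$.

The unit vector $n_j$ depends only on $(A_{ii},\zeta_i)_{i<j}$, and $R_j$ is a standard normal vector independent of the earlier rows. Expanding each $R_j$ in an orthonormal basis that begins with $n_j$ shows two things. First, the $\zeta_j$ are iid standard normal and independent of the $A_{jj}$. Second, given $\mathcal F=\sigma(A_{jj},\zeta_j:j\le p)$, the $R_j$ are independent with laws $\mathcal N(\zeta_jn_j,I-n_jn_j^\top)$. The vector $q$ is $\mathcal F$-measurable.

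**Step 2: Conditional fluctuation.** Since $A^{-1}d=q-A^{-1}Z$,
$$\Delta^\top V=\kappa^\circ T\Delta^\top A^{-1}A^{-\top}q-\Delta^\top q+\Delta^\top A^{-1}Z .$$
With $\Delta$, $q$, and the diagonal of $A$ held fixed, this is a polynomial in $Z$ and the subdiagonal entries of $A$. Given $\mathcal F$, these variables are Gaussian with covariance at most $I$. The norm of the gradient is at most
$$2T\|A^{-1}\|^3|q|+\|A^{-1}\|^2|Z|+\|A^{-1}\|=O_*(T^{-1/2}),$$
because $|q|\le\|A^{-1}\||X|=O_*(1)$. Pisier's inequality, applied conditionally, gives $\Delta^\top(V-\mathbb E[V|\mathcal F])=O_*(T^{-1/2})$. It remains to bound $|\mathbb E[V|\mathcal F]|$.

**Step 3: Exact conditional mean.** Let $A_{\rm d}$ be the diagonal part of $A$. Let $B$ be the unit lower-triangular matrix with $B_{ji}=-q_jq_i/\tau_j$ for $i<j$. By Step 1,
$$\mathbb E[A|\mathcal F]=A_{\rm d}B,\qquad\mathbb E[d_j|\mathcal F]=A_{jj}\,\eta_jq_j/\tau_j .$$
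The determinant of $A$ is $\mathcal F$-measurable. By Cramer's rule, each entry of $A^{-1}$ and of $A^{-1}d$ is therefore affine in each of the conditionally independent $R_j$. Hence
$$\mathbb E[A^{-1}|\mathcal F]=B^{-1}A_{\rm d}^{-1},\qquad\mathbb E[A^{-1}d\,|\mathcal F]=B^{-1}(\eta_jq_j/\tau_j)_{j\le p}.$$
In particular, $\|B^{-1}\|\le\mathbb E[\|A^{-1}\|\|A\|\,|\mathcal F]=O_*(1)$.

Next let $M=\mathbb E[A^{-1}A^{-\top}|\mathcal F]$ and $\tilde A=A-A_{\rm d}B$, so that $A_{\rm d}BA^{-1}=I-\tilde AA^{-1}$. Row $j$ of the right side is
$$\big(-\tilde A_{j,<j}A_{<j}^{-1},\ 1,\ 0,\dots,0\big),$$
where $A_{<j}$ is the leading block of size $j-1$. Given $\mathcal F$, the vector $\tilde A_{j,<j}$ is independent of the earlier rows, with mean zero and covariance $I-q_{<j}q_{<j}^\top/\tau_j$. Distinct rows are thus orthogonal in conditional expectation, and
$$BMB^\top=\mathrm{diag}(\Omega_j),\qquad\Omega_j=\frac{1+\operatorname{tr}M_{<j}-q_{<j}^\top M_{<j}q_{<j}/\tau_j}{A_{jj}^2}.$$

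Finally, back substitution gives $(B^{-\top}q)_j=q_jg_j$, where $g_j=1+\sum_{l>j}g_lq_l^2/\tau_l$. Since $q_l^2/\tau_l=\zeta_l^2/A_{ll}^2$,
$$g_j=\prod_{l>j}\big(1+\zeta_l^2/A_{ll}^2\big).$$
Combining these identities,
$$\mathbb E[V|\mathcal F]=B^{-1}\Big(q_j\big(\kappa^\circ T\Omega_jg_j-\eta_j/\tau_j\big)\Big)_{j\le p}.\tag{A6}$$

**Step 4: Cancellation.** We estimate $\Omega_j$, $g_j$, and $\tau_j$, uniformly in $j$.

We have $\operatorname{tr}M_{<j}=\mathbb E[\operatorname{tr}W_{<j}^{-1}|\mathcal F]$, and each of the $j-1$ diagonal entries of $W_{<j}^{-1}$ is distributed as $1/\chi^2_{T-j+1}$. Also, $q_{<j}^\top M_{<j}q_{<j}/\tau_j\le\|M\|=O_*(1/T)$. Therefore,
$$T\Omega_j=(1-t_j)^{-2}+O_*(T^{-1/2}).$$

The reciprocal of $g_j$ is a product of independent $\mathrm{Beta}((T-l)/2,1/2)$ variables over $j<l\le p$. This product is $\mathrm{Beta}(\nu/2,(p-j)/2)$. So $g_j$ is distributed as $1+\chi^2_{p-j}/\chi^2_\nu$, and
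$$g_j=\frac{1-t_j}{1-\rho}+O_*(T^{-1/2}).$$

Last, $|q_{\le j}|^2=X_{\le j}^\top W_{\le j}^{-1}X_{\le j}$ is distributed as $|X_{\le j}|^2/\chi^2_{T-j}$. The $X_i$ are independent $\mathcal N(0,1+\eta_i)$, so (A5) gives
$$1+|q_{\le j}|^2=\frac{1-k}{1-k-t_j}+O_*(T^{-1/2}).$$
By (A4),
$$\tau_j=\eta_j+\frac{1-k}{1-k-t_{j-1}}+O_*(T^{-1/2})=\frac{\eta_j(1-t_j)}k+O_*(T^{-1/2}).$$
Both $\tau_j$ and its approximation are at least one, so we may take reciprocals.

Thus $\kappa^\circ T\Omega_jg_j$ and $\eta_j/\tau_j$ both equal $k/(1-t_j)+O_*(T^{-1/2})$. Moreover, $q_j^2=\tau_j\zeta_j^2/A_{jj}^2=O_*(1/T)$. The squared norm of the vector multiplying $B^{-1}$ in (A6) is therefore a sum of $p$ terms, each $O_*(T^{-2})$. Hence $|\mathbb E[V|\mathcal F]|=O_*(T^{-1/2})$. ∎

We now move the prior onto the sphere $|\delta|=\psi$. Let $K_0=2\sqrt{\eta_{\max}}$ and $S=\{|\,|d|-\psi\sqrt T|\le K_0\}$. By (A5),
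$$\mathbb E_{\mathbb Q}\big(|d|-\psi\sqrt T\big)^2\le\frac{\mathbb V_{\mathbb Q}[|d|^2]}{T\psi^2}\le2\eta_{\max},$$
so $\mathbb Q(S)\ge1/2$.

Under $\mathbb P_0$, draw $d$ from its $\mathbb Q$-law conditioned on $S$, set $\delta=\psi d/|d|$, and draw $(A,X,G)$ as in Lemma 1. The mean of $X$ moves from $d$ to $\sqrt T\delta$, a distance of at most $K_0$. The Gaussian likelihood ratio then gives, for the laws of $(d,A,X,G)$,
$$\mathbb E_{\mathbb Q}\big[(d\mathbb P_0/d\mathbb Q)^2\big]\le2\exp(K_0^2)\le C .\tag{A7}$$

**Lemma 3.** *Let $\Delta$ be a unit vector that is a measurable function of $(q,q^\top G)$, and let*
$$J_\Delta=\frac{\langle A^{-\top}\Delta,\,Y^\circ-\delta\rangle}{|A^{-\top}\Delta|}.$$
*Under $\mathbb P_0$, uniformly in $\Delta$, we have $J_\Delta=O_*(T^{-1/2})$. Moreover, for every nonnegative function $\vartheta$ of $(A,X)$,*
$$\sup_x\mathbb P_0\big(|D^\circ-x|\le J_\Delta^2+\vartheta\big)\le C/\sqrt T+C\sqrt T\,\|\vartheta\|_2 .$$

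*Proof.* Let $G_0=q^\top G/|q|$. It is standard normal and independent of $(d,A,X)$ under both laws. Conditioning on $G_0$ and applying Lemma 2 gives $\Delta^\top V=O_*(T^{-1/2})$ under $\mathbb Q$. By (A7) and the Cauchy–Schwarz inequality, the same holds under $\mathbb P_0$.

Choose a unit vector $n\perp q$, measurably in $(A,X,G_0)$, such that $A^{-1}A^{-\top}\Delta$ lies in the span of $q$ and $n$. Put $G_1=n^\top G$ and $\mathcal H=\sigma(d,A,X,G_0,G_1)$. Then $G_1$ is standard normal. Given $\mathcal H$, the projection of $G$ on $\{q,n\}^\perp$ is standard normal in dimension $p-2$.

We have
$$A^{-1}(Y^\circ-\delta)=\frac{V+A^{-1}(d-\sqrt T\delta)}{\sqrt T}+sA^{-1}A^{-\top}G .$$
Hence $J_\Delta$ is $\mathcal H$-measurable. Since $|A^{-\top}\Delta|\ge1/\|A\|$,
$$|J_\Delta|\le\frac{\|A\|}{\sqrt T}\big(|\Delta^\top V|+K_0\|A^{-1}\|\big)+s\|A\|\|A^{-1}\|^2\big(|G_0|+|G_1|\big)=O_*(T^{-1/2}).$$

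Given $\mathcal H$, a singular value decomposition writes $D^\circ$ as a constant plus $\sum_{i\le p-2}(\alpha_iz_i+\beta_i)^2$. Here the $z_i$ are iid standard normal and $\alpha_i\ge\alpha_0:=s/\|A\|$. The conditional characteristic function has modulus at most $(1+4\alpha_0^4t^2)^{-(p-2)/4}$. By Fourier inversion, the conditional density is at most
$$\frac C{\alpha_0^2\sqrt p}\le\frac{C\|A\|^2}{\sqrt T}.$$
The probability in the lemma is therefore at most
$$CT^{-1/2}\,\mathbb E\big[\|A\|^2(J_\Delta^2+\vartheta)\big]\le C\sqrt T\,\|J_\Delta^2+\vartheta\|_2 ,$$
which proves the claim. ∎

### Proof of Proposition 2

**Step 1: The estimated intensity.** Let $\bar\psi^2=(\psi^2+\rho)/(1-\rho)$. Since $\hat\psi^2$ is distributed as $|X|^2/\chi^2_\nu$, we have $\hat\psi^2=\bar\psi^2+O_*(T^{-1/2})$. Also, $\hat\sigma^2$ is at most the sample variance of the $\tilde y_t$. Hence the event
$$\mathcal E=\big\{|\hat\psi^2-\bar\psi^2|\le\psi^2/2,\ \ \hat\sigma^2\le2\sigma_g^2\big\}$$
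has probability at least $1-CT^{-2}$. On $\mathcal E$, (5) gives $\hat\sigma_{fm}^2\le(1+N/\nu)\hat\sigma^2\le C$.

On $\mathcal E$ we also have $y\ge\rho+c$ in (4). The integrand in (4) has its mode at $\rho+O(1/T)$, so it decreases on $[y-c/2,y]$. The second term of (4) is thus at most $4/(cT)$, and
$$\hat\psi_{kz}^2=\psi^2+(1-\rho)(\hat\psi^2-\bar\psi^2)+O(1/T).$$

By Proposition 2 of LMS, due to Kan, Wang, and Zhou (2022), the estimated mean in (3) equals a constant minus $b(\kappa-\hat\kappa_0)^2$, where $b\ge c$ and
$$\hat\kappa_0=\frac{(T-N)(T-N-3)}{T(T-2)}\,\frac{\hat\psi_{kz}^2}{\hat\psi_{kz}^2+\rho}.$$

By Proposition 3 of LMS, the standard deviation of $U(\hat w^\star(\kappa))$ is $O(T^{-1/2})$, uniformly over $\kappa\in[0,1]$ and bounded $(\psi,\sigma_g)$. Utility is a quadratic in $\kappa$ whose coefficients are fixed linear combinations of its values at $0$, $1/2$, and $1$. By the triangle inequality, its standard deviation is therefore $C/\sqrt T$-Lipschitz on $[0,1]$.

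Comparing the criterion at $\hat\kappa_\lambda$ and at $\hat\kappa_0$ gives $b(\hat\kappa_\lambda-\hat\kappa_0)^2\le C\lambda|\hat\kappa_\lambda-\hat\kappa_0|/\sqrt T$. Thus, on $\mathcal E$,
$$|\hat\kappa_\lambda-\kappa^\circ|\le C\big(|\hat\psi^2-\bar\psi^2|+T^{-1/2}\big).$$

**Step 2: The effect on utility.** We have $Y(\hat\kappa_\lambda)-Y^\circ=(\hat\kappa_\lambda-\kappa^\circ)\sqrt TA^{-\top}q$. Take $\Delta=q/|q|$ and
$$\vartheta=C\big(|\hat\psi^2-\bar\psi^2|+T^{-1/2}\big)^2\,T|W^{-1}X|^2=O_*(1/T).$$
Expanding the square shows that, on $\mathcal E$,
$$\big|\,|Y(\hat\kappa_\lambda)-\delta|^2-D^\circ\big|\le J_\Delta^2+\vartheta .$$

The triple $(D^\circ,J_\Delta,\vartheta)$ is a rotation-invariant function of $(\delta,X,W,A^{-\top}G)$, and $A^{-\top}G$ is $\mathcal N(0,W^{-1})$ given $(X,W)$. Its law is therefore the same in every market in $\mathcal M$, and equals its law under $\mathbb P_0$. Lemma 3 and Proposition 1 now give the first claim.

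For the second claim, the contribution of $\mathcal E$ is at most $C\,\mathbb E[J_\Delta^2+\vartheta]\le C/T$. Since $\max_{\kappa\in[0,1]}|Y(\kappa)-\delta|^2=O_*(1)$, the contribution of $\mathcal E^c$ is at most $C\,\mathbb P(\mathcal E^c)^{1/2}\le C/T$. ∎

### Proof of Proposition 3

**Step 1: The prior.** The group $\mathcal G$ is solvable and hence amenable. By Reiter's property (Greenleaf, 1969; Bondar and Milnes, 1981), there are probability measures $\pi_n$ on $\mathcal G$ such that, for every fixed $g\in\mathcal G$, the right translate of $\pi_n$ by $g$ and $\pi_n$ itself have total variation distance tending to zero.

Draw $\Gamma\sim\pi_n$, independently of $(d,A,X,G)\sim\mathbb P_0$ and of $\Xi$. By dominated convergence, we can fix $n$ so that the laws of
$$(\Gamma H,d,A,X,G,\Xi)\qquad\text{and}\qquad(\Gamma,d,A,X,G,\Xi)\tag{A8}$$
are within $T^{-2}$ in total variation. Let $\Pi$ be the law of the market defined by $(\Gamma,\delta)$. It is supported on $\mathcal M$ and does not depend on the rule.

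**Step 2: The identity.** By conditioning on the randomization, we may assume that the rule is nonrandomized. With $\varphi$ as in (A2), let $\Delta$ be the direction of $\varphi-\kappa^\circ\sqrt Tq$, or $q/|q|$ if this vector vanishes. Put $J=J_\Delta$. Then
$$Y-Y^\circ=\gamma\ell\,\frac{A^{-\top}\Delta}{|A^{-\top}\Delta|},\qquad\text{so}\qquad|Y-\delta|^2=D^\circ+2\gamma\ell J+\gamma^2\ell^2 .$$
By (A1), this is (6). Maximizing over $\ell$ gives
$$U(\hat w)\le U(\hat w^\circ)+J^2/(2\gamma).\tag{A9}$$

**Step 3: The bounds.** The pair $(J,D^\circ)$ is a measurable function of the first vector in (A8). Let $(\tilde J,D^\circ)$ be the same function of the second vector. The variable $D^\circ$ is unchanged because it does not involve the first argument.

In the second vector, $(\Gamma,\Xi)$ is independent of $(d,A,X,G)$. Given $(\Gamma,\Xi)$, the direction $\Delta$ is a function of $(q,q^\top G)$, so Lemma 3 applies. It gives
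$$\mathbb E[\tilde J^2]\le C/T,\qquad\sup_x\mathbb P\big(|D^\circ-x|\le\tilde J^2\big)\le C/\sqrt T .$$

Couple the two vectors so that they differ with probability at most $T^{-2}$. Since $J^2\le D^\circ=O_*(1)$,
$$\mathbb E_\Pi[J^2]\le\mathbb E[\tilde J^2]+\|D^\circ\|_2/T\le C/T .$$
With (A9), this proves Part 1.

For Part 2, let $x'=2\gamma(U(w^\star)-x)$. By (A1) and (A9),
$$\mathbb P_\Pi\big(U(\hat w)\le x\big)\ge\mathbb P_\Pi\big(U(\hat w^\circ)\le x\big)-\mathbb P_\Pi\big(|D^\circ-x'|\le J^2\big).$$
The first term is at least $\Phi^\circ(x)-C/\sqrt T$ by Proposition 1. The second is at most $C/\sqrt T+T^{-2}$. This proves Part 2.

A supremum over $\mathcal M$ is at least the average under $\Pi$, which gives the lower bound in (7). Proposition 2 gives the upper bound. ∎

### Proof of Corollary 1

Let $x_\pm=u^\circ+\Phi^{-1}(\alpha)\sqrt{v^\circ/T}\pm C_\alpha/T$. Since $v^\circ$ is bounded away from zero and infinity, we can choose $C_\alpha$ so that, for large $T$,
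$$\Phi^\circ(x_+)>\alpha+C/\sqrt T,\qquad\Phi^\circ(x_-)<\alpha-C/\sqrt T .$$
By Part 2 of Proposition 3, for every rule there is a market in $\mathcal M$ with $\mathbb P(U(\hat w)\le x_+)>\alpha$. In that market, $\mathrm{VaR}_\alpha(\hat w)\le x_+$. By Proposition 2, $\mathrm{VaR}_\alpha(\hat w^\star(\hat\kappa_\lambda))\ge x_-$ in every market in $\mathcal M$. This proves the first formula.

The exact mean in Proposition 2 of LMS gives $\mathbb E[U(\hat w^\circ)]=u^\circ+O(1/T)$ throughout $\mathcal M$. Since $-\ell J\le\gamma\ell^2/4+J^2/\gamma$, Equation (6) yields
$$\inf_{\mathcal M}\mathbb E[U(\hat w)]\le\mathbb E_\Pi[U(\hat w)]\le u^\circ-\frac\gamma4\mathbb E_\Pi[\ell^2]+\frac CT .$$
This proves the upper bound in the second formula and the claim about $\ell$. The matching lower bound follows from Proposition 2. ∎
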